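\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cJ}{\mathcal J}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dive}{\operatorname{div}}

\begin{document}

\title{\bf Uniqueness and turnpike on all time horizons\\ for ensemble optimal control near a generic hyperbolic attractor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Brockett's ensemble optimal control problem for the Liouville equation is studied, with linear and bilinear open-loop controls, box constraints, and $L^2$, $L^1$ and $H^1$ control costs. The known condition for uniqueness requires the weight $\gamma$ of the $L^2$ cost to grow exponentially with the horizon $T$. Here the data are smooth, the drift is autonomous and has a chaotic uniformly hyperbolic attractor, the initial density is compactly supported in its basin, and the box is a small one around the origin.

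For an open and dense set of such drifts, a lower bound on $\gamma$ independent of $T$ is shown to give a unique global minimiser. Away from the initial and final times, this minimiser is close to the constant control that is optimal for the Sinai--Ruelle--Bowen statistics. For all such drifts, $\gamma\ge C(1+T)^2$ gives uniqueness. These are effects of the ensemble. If the running cost has different averages on two periodic orbits of the attractor, then the problem for a single trajectory has several minimisers for some initial point, unless the weights are exponentially large in $T$.
\end{abstract}

\section{Introduction}

Brockett \cite{Br97,Br07,Br12} proposed to replace the optimal control of one trajectory by that of a density of trajectories, driven by a common input and described by the Liouville equation. The expectation is that controls designed in this way are simpler and more robust. Bartsch, Borz\`i, Fanelli and Roy \cite{BBFR} developed the analysis of this problem for linear and bilinear open-loop controls. They proved existence of minimisers and derived the optimality system. For box constraints and a pure $L^2$ cost, they obtained uniqueness under a condition which, for an autonomous drift, requires the weight $\gamma$ of that cost to grow exponentially with the horizon $T$.\footnote{The 2018 preprint of \cite{BBFR} also states uniqueness for the unconstrained problem without a smallness condition. Its proof bounds a difference of adjoint states by an integral over $[0,t]$, whereas the adjoint equation runs backwards and gives an integral over $[t,T]$. That statement is not used here.}

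The exponential accounts for the separation of nearby trajectories, and the same bound would be obtained for a single trajectory. It therefore leaves open whether the ensemble problem is really the better posed of the two. We answer this question in a situation where trajectories do separate exponentially, namely near a chaotic hyperbolic attractor of an autonomous drift. For smooth data and a small control box around the origin, we prove the following.
\begin{itemize}
\item For a single trajectory and a non-degenerate running cost, uniqueness for all initial points requires weights that are exponentially large in $T$.
\item For an ensemble, $\gamma\ge C(1+T)^2$ is sufficient.
\item For an ensemble and an open and dense set of drifts, $\gamma\ge\gamma_0$ is sufficient, with $\gamma_0$ independent of $T$. The optimal control is then almost constant outside two boundary layers, and it is stable under changes of the initial density, uniformly in $T$.
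\end{itemize}
The last two statements allow arbitrary $L^1$ and $H^1$ costs in addition to the $L^2$ cost.

Uniqueness on every horizon was recently obtained in \cite{ED} for sparse control of exponentially stable bilinear systems steered to zero. Turnpike theorems are known for ordinary differential equations \cite{TZ}, and for mean-field problems in which the control depends on the state of each agent \cite{GHS,BCST}. In our problem all particles receive the same input and the trajectories remain unstable. Mixing takes over the role of stabilisation.

The failure of trajectory-wise adjoint methods for chaotic systems was pointed out in \cite{LAH}. That statistical averages nevertheless depend smoothly on an autonomous hyperbolic drift is the content of linear response theory \cite{Ru,BL}. This theory has been used to select infinitesimal perturbations of expanding maps \cite{GP}, and it has been extended to random compositions of hyperbolic maps \cite{DS}. These results do not apply to a flow with a time-dependent control. The direction of the flow is neither expanded nor contracted, and we do not know whether mixing survives small time-dependent perturbations. In particular, we do not know whether the cost functional is convex uniformly in $T$.

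Our proof avoids this question. We expand the cost to second order about a control that is almost constant, in a form that uses mixing only along that control. Of the competing control we use only that it keeps the density smooth in the unstable directions. We then construct an almost constant solution of the optimality system, and the expansion shows that it beats every competitor. The idea of combining mixing of a reference system with unstable regularity of the perturbed one comes from Dolgopyat's first-order result for partially hyperbolic maps \cite{Do04}. Our norms are a variant of those of Gou\"ezel and Liverani \cite{GL}, with the flow direction treated as in \cite{BL}.

Section \ref{s:form} formulates the problem and describes the results. Section \ref{s:transport} contains estimates for the transport equation that are uniform in time. Section \ref{s:map} gives the expansion of the cost, and Section \ref{s:ocp} the theorems on optimal controls. Two auxiliary results are proved in the appendix.

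\subsubsection*{Notation}
We write $\la f,h\ra=\int_{\R^d}fh\,dx$. The Euclidean and $\ell^1$ norms are $|\cdot|$ and $|\cdot|_1$, and $\|\cdot\|_{L^2}$ is the norm of $L^2(0,T)$. The letter $c$ denotes a constant control. Constants $C$ may change from line to line. They never depend on time, on the horizon, on the controls, or on the weights $\gamma,\delta,\nu$.

\section{Setting and overview of the results}\label{s:form}

\subsection{The controlled Liouville equation}

As in \cite{BBFR}, the control $u=(u_1,u_2)\in\R^{2d}$ enters through the drift
\[
a(x;u)=a_0(x)+u_1+x\circ u_2=:a_0(x)+\sum_{j=1}^{2d}u^j\,b_j(x),
\]
where $x\circ u_2$ is the componentwise product. The density $\rho_u$ solves
\[
\partial_t\rho+\dive\big(a(x;u(t))\,\rho\big)=0,\qquad \rho(0)=\rho_0 .
\]
Let $\psi_u^{s,t}$ be the flow of $\dot x=a(x;u)$ from time $s$ to time $t$, and set $P_u(s,t)f=f\circ\psi_u^{s,t}$. Then $\la\rho_u(t),f\ra=\la\rho_0,P_u(0,t)f\ra$. For a constant control we write $\psi_c^t$ and $P_c^t$, and we put $\psi^t=\psi^t_0$. We also set
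\[
X_c=a(\cdot\,;c)\cdot\nabla,\qquad B_j=b_j\cdot\nabla,\qquad B=(B_1,\dots,B_{2d}).
\]
Differentiating $P_u(s,\tau)P_w(\tau,t)f$ in $\tau$ gives, for two controls $u,w$ and smooth $f$,
\begin{equation}\label{duhamel}
P_u(s,t)f-P_w(s,t)f=\int_s^tP_u(s,\tau)\,(u-w)(\tau)\cdot B\,P_w(\tau,t)f\,d\tau .
\end{equation}

\subsection{The optimal control problem}

Let $U\subset\R^{2d}$ be a product of compact intervals with $0\in U$. Let $\gamma>0$ and $\delta,\nu\ge0$. The set $U_{ad}$ consists of the measurable maps $u:[0,T]\to U$, which are also required to be in $H^1$ if $\nu>0$. We minimise over $U_{ad}$ the functional
\begin{equation}\label{J}
J(u)=F(u)+\mathcal C(u),
\end{equation}
where
\[
F(u)=\int_0^T\la\rho_u(t),\theta\ra\,dt+\la\rho_u(T),\varphi\ra,\qquad
\mathcal C(u)=\int_0^T\Big(\frac\gamma2|u|^2+\delta|u|_1+\frac\nu2|\dot u|^2\Big)dt .
\]
Fix a number $\omega\ge2$, which will be the rate in the turnpike estimate, and put $N=8(\omega+1)$. Our assumptions are the following.

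\begin{itemize}
\item[\textbf{(A.1)}] The field $a_0$ is $C^\infty$ with bounded gradient. It points strictly inwards on the smooth boundary of a bounded open set $\Omega$. The attractor $\cA=\bigcap_{t\ge0}\psi^t(\overline\Omega)$ is transitive, contains no equilibrium, and is hyperbolic: over $\cA$ there is a continuous invariant splitting $\R^d=E^s\oplus\R a_0\oplus E^u$, with $E^s$ uniformly contracted and $E^u$ uniformly expanded. Moreover $k:=\dim E^u\ge1$.

\item[\textbf{(A.2)}] The potentials $\theta,\varphi$ are $C^\infty$, and $\rho_0\in C_c^\infty(\Omega)$ is a probability density.

\item[\textbf{(A.3)}] There are $r\in\mathbb N$ and $C>0$ such that, for every sufficiently small constant control $c$, some probability measure $\mu_c$ on $\overline\Omega$ satisfies
\begin{equation}\label{mix}
\Big|\la h,P_c^tf\ra-\mu_c(f)\int h\,dx\Big|\le C(1+t)^{-N}\|f\|_{C^r(\overline\Omega)}\|h\|_{C^r}
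\end{equation}
for all $t\ge0$, $f\in C^\infty(\overline\Omega)$ and $h\in C_c^\infty(\Omega)$.
\end{itemize}

Drifts satisfying (A.1) exist in every dimension $d\ge3$; the suspension of a Plykin attractor is an example. The set $\Omega$ can be chosen to contain any given compact subset of the basin. We refer to \cite{FH} for the standard facts on hyperbolic flows used below. By \cite{BR}, the measure $\mu_c$ in (A.3) is the Sinai--Ruelle--Bowen (SRB) measure of $a(\cdot\,;c)$. Assumption (A.3) concerns constant controls only, and it is generic.

\begin{prop}\label{p:generic}
Fix $\Omega$ and $\omega$. Let $\mathcal H\subset C^\infty(\overline\Omega;\R^d)$ be the open set of restrictions of fields satisfying (A.1). Then (A.3) holds on an open and dense subset of $\mathcal H$.
\end{prop}

This is deduced in the appendix from the rapid mixing theorem of Field, Melbourne and T\"or\"ok \cite{FMT}.

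\subsection{Description of the main results}

All results concern boxes $U\subset\{|u|\le\eps_0\}$, where $\eps_0$ is small and independent of $T$ and of the weights.

The main result is Theorem \ref{t:main}. Under (A.1)--(A.3) and for $\gamma\ge\gamma_0$, the functional $J$ has exactly one minimiser $u^*$ on every horizon, and it grows quadratically away from $u^*$ on the whole of $U_{ad}$. Outside two boundary layers, $u^*$ is close to the solution $\bar u$ of the steady problem
\begin{equation}\label{steady}
\min_{c\in U}\ \bar J(c),\qquad \bar J(c):=\mu_c(\theta)+\frac\gamma2|c|^2+\delta|c|_1 .
\end{equation}
This problem is finite-dimensional and does not involve $\rho_0$. The constant control $\bar u$ has zero $H^1$ cost, so it needs no attention in Brockett's sense, and its total cost exceeds the minimum by at most $C/\gamma$ on any horizon.

Theorem \ref{t:quadratic} gives uniqueness for $\gamma\ge C(1+T)^2$ without (A.3). Theorem \ref{t:dirac} shows that both theorems fail when $\rho_0$ is replaced by a Dirac mass. Nothing is claimed for large boxes, or for attractors that are not uniformly hyperbolic, such as the Lorenz attractor.

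\section{Transport equations near a hyperbolic attractor}\label{s:transport}

The derivatives of $P_u(s,t)f$ grow exponentially. In this section we show that their averages over manifolds close to the unstable direction stay bounded when $u$ is almost constant. We assume (A.1), and we fix an integer $m\ge1$ and put $R=6m$.

\subsection{Leaves and anisotropic norms}

Let $\mathbb J^j$ be the manifold of $j$-jets of $k$-dimensional submanifolds of $\R^d$. A jet has a base point $x$ and a tangent plane $E$, and diffeomorphisms of $\R^d$ act on jets.

\begin{lemma}\label{l:geom}
There are $\eps_0,t_0>0$ and relatively compact open sets $\cJ_L\subset\mathbb J^{R+1}$, $0\le L\le6$, with projections $O_L\subset\R^d$, such that $\overline\Omega\subset O_0$ and $\overline{\cJ_{L'}}\subset\cJ_L$ for $L'<L$. Moreover, the following holds whenever $|u|\le\eps_0$ and $|c|\le\eps_0$.
\begin{itemize}
\item[(i)] Each $\psi_u^{s,t}$, $s\le t$, maps each $\cJ_L$ into itself.
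\item[(ii)] On $\overline{\cJ_6}$ one has $a(x;c)\notin E$.
\item[(iii)] The map $\Psi=\psi_u^{s,s+t_0}$ sends $\overline{O_6}$ into $\Omega$. On $\cJ_6$ it satisfies $|D\Psi(x)e|\ge2|e|$ for $e\in E$, and
\begin{equation}\label{contract}
\operatorname{dist}\big(D\Psi(x)e,\ D\Psi(x)E+\R\,a(\Psi(x);c)\big)\le\frac{|e|}{4d}\qquad\text{for all }e\in\R^d .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Consider first the uncontrolled flow. The compact invariant set $\cA^1=\{(x,E^u_x):x\in\cA\}\subset\mathbb J^1$ is asymptotically stable, because $\cA$ is an attractor and $E^u$ dominates $E^s\oplus\R a_0$. Its basin projects onto the basin of $\cA$. Indeed, if $\psi^t(x)$ is close to $\cA$, we can pull back to $x$ a plane close to $E^u$.

For $j\ge2$, the fibres of $\mathbb J^j\to\mathbb J^{j-1}$ are affine spaces modelled on the symmetric $j$-linear maps $E^j\to\R^d/E$. The flow acts on them by affine maps, whose linear parts have norm at most
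\[
\|D\psi^t|_{\R^d/E}\|\ \|(D\psi^t|_E)^{-1}\|^j .
\]
Over $\cA^1$ this tends to zero uniformly. By fibre contraction and induction on $j$, there is a compact, invariant, asymptotically stable set in $\mathbb J^{R+1}$ whose basin $\mathcal B$ is the full preimage of the basin of $\cA^1$.

By the converse Lyapunov theorem \cite{Wi}, there is a smooth proper function $\mathcal L:\mathcal B\to[0,\infty)$ whose derivative along the flow is negative wherever $\mathcal L>0$. Put $\cJ_L=\{\mathcal L<L_0+L\}$, with $L_0>0$ so large that $\overline\Omega\subset O_0$. On the compact set $\{L_0\le\mathcal L\le L_0+6\}$, the derivative of $\mathcal L$ remains negative for small controls. This gives (i).

The condition $a_0(x)\in E$ is closed and invariant, and it fails on $\cA^1$. Hence it fails everywhere on $\mathcal B$, and (ii) follows by compactness.

Finally, consider the maps $(D\psi^t|_E)^{-1}$ and the maps induced by $D\psi^t$ on $\R^d/(E+\R a_0)$. They form continuous cocycles over $\mathcal B$ that tend to zero uniformly over $\cA^1$. At some fixed time they therefore have norm at most $1/2$ near $\cA^1$, so they tend to zero uniformly on $\overline{\cJ_6}$. For large $t_0$ this gives (iii) for $u=c=0$, with strict inequalities. These persist for small $u$ and $c$.
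\end{proof}

From now on all controls are bounded by $\eps_0$. An \emph{$L$-leaf} is a smooth embedded $k$-dimensional submanifold $W$, not necessarily closed, all of whose jets lie in $\cJ_L$. Let $\nabla_W$ be the tangential gradient, iterated componentwise. For $g\in C_c^\infty(W)$ and $0\le j\le R$, set
\[
\|g\|_{W,j}=\sum_{i=0}^j\beta^i\int_W|\nabla_W^ig| .
\]
The number $\beta\in(0,1]$ will be fixed in the proof of Proposition \ref{p:bounded}.

\begin{definition}
For smooth $f$ and integers $p,q\ge0$ with $p+q\le R$, let
\[
|f|_{j,L}=\sup\Big\{\Big|\int_Wfg\Big|:\ W\text{ an $L$-leaf},\ \|g\|_{W,j}\le1\Big\},\qquad
\|f\|_{p,q,L}=\max_{|\alpha|\le p}|\partial^\alpha f|_{q+|\alpha|,L}.
\]
\end{definition}

These norms increase with $p$ and $L$, decrease with $q$, and are bounded by $\|f\|_{C^p(O_L)}$.

Call \emph{coefficient} a function on a leaf whose tangential derivatives up to order $R$ are bounded independently of the leaf and of the controls. Since $\cJ_6$ is relatively compact, smooth functions of $(x,T_xW)$ and of the derivatives of the flow over times at most $t_0$ are coefficients. For a coefficient $\chi$, the Leibniz rule gives
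\begin{equation}\label{mult}
\|\chi g\|_{W,j}\le(\sup|\chi|+C\beta)\,\|g\|_{W,j}.
\end{equation}
For $\Psi=\psi_u^{s,t}$, define $\Psi_*g$ on $\Psi W$ by $\int_{\Psi W}f\,\Psi_*g=\int_W(f\circ\Psi)\,g$. Thus $\Psi_*g$ is obtained by dividing $g$ by the tangential Jacobian and composing with $\Psi^{-1}$. If $t-s\le t_0$, the chain rule gives
\begin{equation}\label{push}
\int_{\Psi W}|\nabla_{\Psi W}^i\Psi_*g|\le\Lambda^i\int_W|\nabla_W^ig|+C\sum_{l<i}\int_W|\nabla_W^lg|,\qquad \Lambda=\sup_W\|(D\Psi|_{TW})^{-1}\| .
\end{equation}
Here $\Lambda\le C$, and $\Lambda\le1/2$ if $t-s=t_0$. The constants in \eqref{mult} and \eqref{push} do not depend on $\beta$.

Let $\zeta\in C_c^\infty(\R^d)$ have integral one and vanishing moments of orders $1,\dots,m-1$. Put $\zeta_\eta=\eta^{-d}\zeta(\cdot/\eta)$ and $f_\eta=\zeta_\eta*f$.

\begin{lemma}\label{l:elem}
\begin{itemize}
\item[(i)] For a smooth vector field $Y$ and $p\ge1$, one has $\|Y\cdot\nabla f\|_{p-1,q+1,L}\le C\|f\|_{p,q,L}$. For $t-s\le t_0$ and $p\ge0$, one has $\|P_u(s,t)f\|_{p,q,L}\le C\|f\|_{p,q,L}$.
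\item[(ii)] If $h$ is smooth and supported in a fixed compact subset of $O_0$, then $|\la h,f\ra|\le C\|h\|_{W^{q,1}}|f|_{q,0}$.
\item[(iii)] For fixed $L'<L$ and $r\in\mathbb N$, and for small $\eta$,
\[
\|f_\eta\|_{p,q,L'}\le C\|f\|_{p,q,L},\qquad \|f_\eta\|_{C^r(\overline\Omega)}\le C\eta^{-r-q}\|f\|_{p,q,L}.
\]
If $p\ge m$, then also $\|f-f_\eta\|_{p-m,q+m,L'}\le C\eta^m\|f\|_{p,q,L}$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from the Leibniz and chain rules, Lemma \ref{l:geom}(i), \eqref{mult} and \eqref{push}.

A $0$-leaf passes through every point of $O_0$. Small translates of a small piece of it are again $0$-leaves, and they foliate a neighbourhood of the point smoothly. A partition of unity and Fubini's theorem give (ii).

Small translations send $L'$-leaves to $L$-leaves and preserve the norms of test functions. This gives the first bound in (iii). The second is (ii) with $h=\partial^\alpha\zeta_\eta(x-\cdot)$. By Taylor's formula, $\eta^{-m}(f-f_\eta)$ is an integral, against a measure of bounded variation, of small translates of the derivatives of $f$ of order $m$. This gives the third bound.
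\end{proof}

\subsection{Estimates that are uniform in time}

\begin{prop}\label{p:bounded}
For every control $u$ and all $s\le t$,
\begin{equation}\label{order0}
\|P_u(s,t)f\|_{0,q,L}\le C\|f\|_{0,q,L}.
\end{equation}
If moreover $\int_s^t|u-c|\,d\tau\le4$ for some constant control $c$, then for all $p+q\le R$,
\begin{equation}\label{orderp}
\|P_u(s,t)f\|_{p,q,L}\le C\|f\|_{p,q,L}.
\end{equation}
\end{prop}

\begin{proof}
We omit the index $L$. Iterate \eqref{push} over steps of length $t_0$. The $L^1$ norm of the test function is conserved, and for $i\ge1$ the leading factor is at most $1/2$. Induction on $i$ gives $\|\Psi_*g\|_{\Psi W,q}\le C\|g\|_{W,q}$ for all $\Psi=\psi_u^{s,t}$. This proves \eqref{order0}.

\emph{One step.} Let $p\ge1$ and $\Psi=\psi_u^{s,s+t_0}$. We claim that, if $\beta$ is small,
\begin{equation}\label{LY}
\|f\circ\Psi\|_{p,q}\le\tfrac12\|f\|_{p,q}+C\|f\|_{p-1,q}+C\|X_cf\|_{p-1,q+1}.
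\end{equation}
Derivatives of order less than $p$ are covered by Lemma \ref{l:elem}(i). Let $|\alpha|=p$ and $\|g\|_{W,p+q}\le1$. Put $W'=\Psi W$ and $g'=\Psi_*g$, so that $\|g'\|_{W',p+q}\le1+C\beta$ by \eqref{push}. Up to terms bounded by $C\|f\|_{p-1,q}$, the integral $\int_W\partial^\alpha(f\circ\Psi)\,g$ equals
\[
\int_{W'}D^pf(V_1,\dots,V_p)\,g' ,
\]
where each $V_i$ is the image under $D\Psi$ of a coordinate vector. On $W'$ write
\[
V_i=V_i^u+\chi_i\,a(\cdot\,;c)+V_i^s ,
\]
with $V_i^u$ tangent to $W'$ and $V_i^s$ orthogonal to $TW'+\R a(\cdot\,;c)$. By Lemma \ref{l:geom}(ii), $\chi_i$ and the components of $V_i^u$ and $V_i^s$ are coefficients. By \eqref{contract}, $|V_i^s|\le1/(4d)$. Expanding by multilinearity gives three kinds of terms.

A term containing some $V_i^u$ is a sum of integrals $\int_{W'}(V_i^u\cdot\nabla_{W'}\partial^{\alpha'}f)\,\chi g'$, where $|\alpha'|=p-1$ and $\chi$ is a coefficient. Integration by parts on $W'$ bounds it by $C\|f\|_{p-1,q}$.

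A term containing $a(\cdot\,;c)$ is a sum of integrals $\int_{W'}(X_c\partial^{\alpha'}f)\,\chi g'$. The commutator of $X_c$ and $\partial^{\alpha'}$ has order at most $p-1$. So this term is bounded by $C\|X_cf\|_{p-1,q+1}+C\|f\|_{p-1,q}$.

The remaining term contains only the $V_i^s$. By \eqref{mult} it is at most
\[
d^p\big((4d)^{-p}+C\beta\big)(1+C\beta)\,\|f\|_{p,q},
\]
with $C$ independent of $\beta$. We fix $\beta$ so that this factor is at most $1/2$ for $1\le p\le R$. This proves \eqref{LY}.

\emph{Iteration.} We prove \eqref{orderp} by induction on $p$, for all $q\le R-p$. Put $v=u-c$, $f(s)=P_u(s,t)f$ and
\[
y(s)=\|f(s)\|_{p,q},\qquad Y(s)=y(t)+\int_s^t|v(\tau)|\,y(\tau)\,d\tau .
\]
Applying $X_c$ to the equation $\partial_sf(s)+(X_c+v\cdot B)f(s)=0$ gives
\[
X_cf(s)=P_u(s,t)X_cf+\int_s^tP_u(s,\tau)\,[X_c,v(\tau)\cdot B]\,f(\tau)\,d\tau .
\]
The commutators $[X_c,B_j]$ are smooth vector fields. The induction hypothesis and Lemma \ref{l:elem}(i) therefore yield
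\[
\|X_cf(s)\|_{p-1,q+1}+\|f(s)\|_{p-1,q}\le CY(s).
\]
Since $Y$ is non-increasing, \eqref{LY} gives $y(s)\le\frac12y(s+t_0)+CY(s)$ whenever $s+t_0\le t$. We iterate this, using Lemma \ref{l:elem}(i) on the last incomplete step, and obtain $y(s)\le CY(s)$. Gr\"onwall's lemma gives $y(s)\le Ce^{4C}y(t)$.
\end{proof}

From here on we need only seven norms and the corresponding seminorms modulo constants:
\[
\|f\|_{(n)}=\|f\|_{nm,\,(6-n)m,\,n},\qquad [f]_n=\inf_{z\in\R}\|f-z\|_{(n)},\qquad n=0,\dots,6 .
\]
They increase with $n$. Since $P_u$ preserves constants, \eqref{orderp} also holds for $[\cdot]_n$. By Lemma \ref{l:elem} and \eqref{order0},
\begin{equation}\label{basic}
\|Bf\|_{(n-1)}\le C[f]_n,\qquad |\la\rho_u(t),f\ra|\le C\|\rho_0\|_{W^{R,1}}\|f\|_{(0)} .
\end{equation}
The second bound holds for \emph{every} control $u$ and every $\rho_0\in C_c^\infty(\Omega)$.

\subsection{Loss of memory}

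Now assume (A.3). We take $m=2r+d$, and we reduce $\eps_0$ so that \eqref{mix} holds for $|c|\le\eps_0$. Letting $t\to\infty$ in \eqref{basic} for one fixed density gives $|\mu_c(f)|\le C\|f\|_{(0)}$.

\begin{prop}\label{p:mix}
For $1\le n\le6$ and $t\ge0$,
\[
\|P_c^tf-\mu_c(f)\|_{(n-1)}\le C(1+t)^{-\omega-1}[f]_n .
\]
\end{prop}

\begin{proof}
Let $\Pi f=P_c^tf-\mu_c(f)$. By Proposition \ref{p:bounded}, $\Pi$ is bounded in every norm $\|\cdot\|_{p,q,L}$, uniformly in $t$. It also annihilates constants. So we may assume $t\ge t_0$ and $\|f\|_{(n)}\le1$. Write
\[
\Pi f=\big(\Pi f-(\Pi f)_\eta\big)+\big(\Pi(f-f_\eta)\big)_\eta+(\Pi f_\eta)_\eta .
\]
By Lemma \ref{l:elem}(iii), the first two terms are $O(\eta^m)$ in $\|\cdot\|_{(n-1)}$. For the second term we pass through the intermediate value $L=n-\frac12$.

Let $p=nm$ and $q=R-p$. For $x\in O_{n-1}$ and $|\alpha|\le p$, we have $\partial^\alpha(\Pi f_\eta)_\eta(x)=\la h,\Pi f_\eta\ra$, where $h=\partial^\alpha\zeta_\eta(x-\cdot)$. By Lemma \ref{l:geom}(iii), the push-forward of $h$ by $\psi_c^{t_0}$ is supported in $\Omega$. Its $C^r$ norm is at most $C\eta^{-d-r-p}$. Hence \eqref{mix} and Lemma \ref{l:elem}(iii) bound the third term by
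\[
C(1+t)^{-N}\eta^{-d-2r-p-q}=C(1+t)^{-N}\eta^{-7m}.
\]
It remains to take $\eta^m$ equal to a small multiple of $(1+t)^{-N/8}$.
\end{proof}

We extend this estimate to controls with boundary layers. For $\ell\ge1$ put
\[
\sigma(t)=(1+|t|)^{-\omega}+\ell^{-1}(1+|t|/\ell)^{-\omega},\qquad \sigma_T(t)=\sigma(t)+\sigma(T-t).
\]
The length $\ell$ will account for the $H^1$ cost, and no constant depends on it. We have $\sigma\le2$, $\int_0^T\sigma_T\le4$ and $\sigma(t/3)\le3^\omega\sigma(t)$. Since one of $|s|$ and $|t-s|$ is at least $|t|/2$, it follows that
\begin{equation}\label{conv}
\sigma*\sigma\le C\sigma,\qquad \sigma*\sigma_T\le C\sigma_T .
\end{equation}
We say that a control $w$ on $[0,T]$ is \emph{almost equal to $c$} if $|w(t)-c|\le\sigma_T(t)$ for almost every $t$.

\begin{corollary}\label{c:mix}
If $w$ is almost equal to $c$, then for $2\le n\le6$ and $0\le s\le t\le T$,
\[
[P_w(s,t)f]_{n-2}\le C\sigma(t-s)\,[f]_n .
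\]
\end{corollary}

\begin{proof}
Let $[s',t']$ be the middle third of $[s,t]$. By \eqref{orderp}, it is enough to estimate $P_w(s',t')$. On $[s',t']$ we have $|w-c|\le C\sigma(t-s)$. By \eqref{duhamel},
\[
P_w(s',t')f=P_c^{t'-s'}f+\int_{s'}^{t'}P_w(s',\tau)\,(w(\tau)-c)\cdot B\,P_c^{t'-\tau}f\,d\tau .
\]
Proposition \ref{p:mix} bounds the first term. Together with \eqref{basic} and \eqref{orderp}, it also bounds the integrand in $\|\cdot\|_{(n-2)}$ by $C\sigma(t-s)(1+t'-\tau)^{-\omega-1}[f]_n$.
\end{proof}

\section{Dependence of the cost on the control}\label{s:map}

From now on constants may depend on $\theta$, $\varphi$ and an upper bound for $\|\rho_0\|_{W^{R,1}}$. For a control $w$, define
\[
Q_w(t)=\int_t^TP_w(t,\tau)\theta\,d\tau+P_w(t,T)\varphi,\qquad G_w(t)=\la\rho_w(t),BQ_w(t)\ra .
\]
Up to its sign, $Q_w$ is the adjoint state of \cite{BBFR}. We have $F(w)=\la\rho_0,Q_w(0)\ra$. For another control $u$ and $v=u-w$, formula \eqref{duhamel} gives
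\begin{equation}\label{Qdiff}
Q_u(t)-Q_w(t)=\int_t^TP_u(t,\tau)\,v(\tau)\cdot BQ_w(\tau)\,d\tau .
\end{equation}
We take $t=0$ and apply \eqref{duhamel} once more, to $P_u(0,\tau)$. The result is the exact identity
\begin{equation}\label{exact}
F(u)-F(w)-\int_0^TG_w\cdot v\,dt=\sum_{i,j}\iint_{0<s<t<T}v^i(s)\,v^j(t)\,K_{ij}(s,t)\,ds\,dt,
\end{equation}
where
\[
K_{ij}(s,t)=\big\la\rho_u(s),\,B_i\,P_w(s,t)\,B_jQ_w(t)\big\ra .
\]
The control $u$ enters $K_{ij}$ only through $\rho_u(s)$, for which \eqref{basic} is always available. This is why no mixing along $u$ is needed.

For a constant control, set
\[
\bar G(c)=\int_0^\infty\mu_c(BP_c^\tau\theta)\,d\tau .
\]
This is Ruelle's linear response formula \cite{Ru}. Under (A.3) the integrand is $O((1+\tau)^{-\omega-1})$, by Proposition \ref{p:mix} and \eqref{basic}.

\begin{theorem}\label{t:taylor}
Assume (A.1)--(A.3). There is a constant $C_*$, independent of $T$ and $\ell$, with the following property. Let $u$, $w$ and $c$ be bounded by $\eps_0$, and let $w$ be almost equal to $c$. Then
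\begin{gather}
\Big|F(u)-F(w)-\int_0^TG_w\cdot(u-w)\,dt\Big|\le C_*\|u-w\|_{L^2}^2,\label{taylor}\\
|G_w(t)-\bar G(c)|\le C_*\,\sigma_T(t)\qquad\text{for }0\le t\le T.\label{grad}
\end{gather}
\end{theorem}

\begin{proof}
Corollary \ref{c:mix} with $n=6$ gives
\begin{equation}\label{Qbound}
[Q_w(t)]_4\le C,\qquad\text{and so}\qquad\|BQ_w(t)\|_{(3)}\le C .
\end{equation}
By \eqref{basic} and Corollary \ref{c:mix} with $n=3$,
\[
|K_{ij}(s,t)|\le C\,[P_w(s,t)B_jQ_w(t)]_1\le C\sigma(t-s).
\]
Young's convolution inequality, applied in \eqref{exact}, proves \eqref{taylor}.

To prove \eqref{grad}, put $f=BQ_c(t)$, which also satisfies \eqref{Qbound}, and write
\[
G_w(t)-\bar G(c)=\la\rho_w(t),B(Q_w-Q_c)(t)\ra+\la\rho_w(t)-\rho_c(t),f\ra+\big(\la\rho_c(t),f\ra-\mu_c(f)\big)+\big(\mu_c(f)-\bar G(c)\big).
\]
By \eqref{Qdiff} and Corollary \ref{c:mix}, the first term is at most $C\int_t^T\sigma(\tau-t)\sigma_T(\tau)\,d\tau$. By \eqref{duhamel}, the second equals
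\[
\int_0^t\big\la\rho_w(s),(w(s)-c)\cdot BP_c^{t-s}f\big\ra\,ds,
\]
which is at most $C\int_0^t\sigma(t-s)\sigma_T(s)\,ds$. Both bounds are $O(\sigma_T(t))$ by \eqref{conv}. The third term is $O(\sigma(t))$ by Proposition \ref{p:mix}. The fourth equals
\[
\mu_c(BP_c^{T-t}\varphi)-\int_{T-t}^\infty\mu_c(BP_c^\tau\theta)\,d\tau=O\big((1+T-t)^{-\omega}\big).\qedhere
\]
\end{proof}

By \eqref{mix}, we have $F(c)=T\mu_c(\theta)+O(1)$. Apply Theorem \ref{t:taylor} to two constant controls, divide by $T$ and let $T\to\infty$. This gives
\begin{equation}\label{static}
|\mu_{c'}(\theta)-\mu_c(\theta)-\bar G(c)\cdot(c'-c)|\le C_*|c'-c|^2 .
\end{equation}

\section{Analysis of the optimal control problem}\label{s:ocp}

\subsection{The optimality system}

For $g\in L^2(0,T;\R^{2d})$, let $S(g)$ be the minimiser over $U_{ad}$ of the strongly convex functional $\int_0^Tg\cdot u\,dt+\mathcal C(u)$. For $w=S(g)$ and all $u\in U_{ad}$,
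\begin{equation}\label{strong}
\int_0^Tg\cdot(u-w)\,dt+\mathcal C(u)-\mathcal C(w)\ge\frac\gamma2\|u-w\|_{L^2}^2 .
\end{equation}
In particular, $S$ is Lipschitz on $L^2$. The first-order optimality system for \eqref{J} is the equation $u=S(G_u)$.

If $\bar g$ is constant, then $S(\bar g)$ is the constant that minimises $\bar g\cdot c+\frac\gamma2|c|^2+\delta|c|_1$ over $U$. We now choose
\[
\ell=\max\big\{1,\ \min\{T,\sqrt{\nu/\gamma}\}\big\}.
\]
The next lemma is a comparison principle, proved in the appendix.

\begin{lemma}\label{l:compare}
Let $\bar g$ be constant, let $K\ge0$, and let $f=K$ or $f=K\sigma_T$. If $|g-\bar g|\le f$ on $[0,T]$, then $|S(g)-S(\bar g)|\le Cf/\gamma$ on $[0,T]$. The constant $C$ depends only on $d$ and $\omega$.
\end{lemma}

For fixed $T$, the map $w\mapsto G_w$ is continuous from the $U$-valued controls, with the $L^2$ norm, to $C([0,T])$. Its values are uniformly bounded and uniformly Lipschitz in $t$, with constants depending on $T$. Hence $w\mapsto S(G_w)$ is continuous and compact in $L^2$. By Schauder's theorem, it has a fixed point in every non-empty closed convex set of $U$-valued controls that it maps into itself.

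\subsection{Uniqueness and the turnpike property}

\begin{theorem}\label{t:main}
Assume (A.1)--(A.3). There are $\eps_0>0$ and $R\in\mathbb N$, depending only on $a_0$, $\Omega$ and $\omega$, and constants $\gamma_0,C$, depending also on $\theta$, $\varphi$ and a bound $M\ge\|\rho_0\|_{W^{R,1}}$, with the following property. Let $U\subset\{|u|\le\eps_0\}$ and $\gamma\ge\gamma_0$. Then the following holds for all $T>0$ and $\delta,\nu\ge0$.
\begin{itemize}
\item[(i)] The functional $J$ has a unique minimiser $u^*$ in $U_{ad}$, and
\[
J(u)-J(u^*)\ge\frac\gamma4\|u-u^*\|_{L^2}^2\qquad\text{for all }u\in U_{ad}.
\]
\item[(ii)] The steady problem \eqref{steady} has a unique solution $\bar u$. With $\ell_0=1+\sqrt{\nu/\gamma}$, for almost every $t\in[0,T]$,
\[
|u^*(t)-\bar u|\le\frac C\gamma\Big[\Big(1+\frac t{\ell_0}\Big)^{-\omega}+\Big(1+\frac{T-t}{\ell_0}\Big)^{-\omega}\Big].
\]
\item[(iii)] One has $J(\bar u)-J(u^*)\le C/\gamma$ and $|J(u^*)-T\bar J(\bar u)|\le C$.
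\item[(iv)] Let $\tilde\rho_0$ be another density as in (A.2), with $\|\tilde\rho_0\|_{W^{R,1}}\le M$, and let $\tilde u^*$ be its optimal control. Then
\[
\|u^*-\tilde u^*\|_{L^2}\le\frac C\gamma\|\rho_0-\tilde\rho_0\|_{W^{R,1}} .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $\gamma_0\ge\max\{1,4C_*\}$. By \eqref{static}, the function $c\mapsto\mu_c(\theta)$ is differentiable on $U$ with gradient $\bar G$. So \eqref{steady} has a solution $\bar u$, and
\[
(\bar G(\bar u)+\gamma\bar u)\cdot(c-\bar u)+\delta|c|_1-\delta|\bar u|_1\ge0\qquad\text{for all }c\in U.
\]
This says that $\bar u=S(\bar G(\bar u))$. Combined with \eqref{static}, it gives $\bar J(c)-\bar J(\bar u)\ge\frac\gamma4|c-\bar u|^2$. Hence $\bar u$ is unique.

Let $\mathcal K$ be the set of $U$-valued controls that are almost equal to $\bar u$. For $w\in\mathcal K$, estimate \eqref{grad} and Lemma \ref{l:compare} give
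\begin{equation}\label{selfmap}
|S(G_w)-\bar u|\le\frac{CC_*}\gamma\,\sigma_T .
\end{equation}
We increase $\gamma_0$ so that $\gamma_0\ge CC_*$. Then $w\mapsto S(G_w)$ maps $\mathcal K$ into itself, and it has a fixed point $u^*\in\mathcal K\cap U_{ad}$.

Let $u\in U_{ad}$ be arbitrary. We use \eqref{taylor} with $w=u^*$ and \eqref{strong} with $g=G_{u^*}$, and obtain
\[
J(u)-J(u^*)\ge\Big(\frac\gamma2-C_*\Big)\|u-u^*\|_{L^2}^2 .
\]
This proves (i). Part (ii) follows from \eqref{selfmap}, since $\sigma(t)\le2(1+|t|/\ell_0)^{-\omega}$.

For (iii), put $v=u^*-\bar u$. Use \eqref{taylor} with $w=\bar u$, then \eqref{strong} with $g=\bar G(\bar u)$, and finally \eqref{grad}:
\[
J(u^*)-J(\bar u)\ge\int_0^T(G_{\bar u}-\bar G(\bar u))\cdot v\,dt+\frac\gamma4\|v\|_{L^2}^2\ge-\frac{C_*^2}\gamma\|\sigma_T\|_{L^2}^2\ge-\frac C\gamma .
\]
The second claim in (iii) follows because $J(\bar u)=T\bar J(\bar u)+O(1)$.

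For (iv), put $h=\rho_0-\tilde\rho_0$ and $v=\tilde u^*-u^*$. We add the inequalities (i) for the two problems and use \eqref{Qdiff}:
\[
\frac\gamma2\|v\|_{L^2}^2\le\la h,Q_{\tilde u^*}(0)-Q_{u^*}(0)\ra=\int_0^Tv(t)\cdot\la h,P_{\tilde u^*}(0,t)BQ_{u^*}(t)\ra\,dt .
\]
Since $h$ has integral zero, Lemma \ref{l:elem}(ii), Corollary \ref{c:mix} and \eqref{Qbound} bound the last bracket by $C\sigma(t)\|h\|_{W^{R,1}}$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{remark}
The proof also describes the sparsity produced by the $L^1$ cost. In the setting of Theorem \ref{t:main}, one has $\bar u=0$ as soon as $\delta\ge\max_j|\bar G^j(0)|$. If this inequality is strict and $\nu=0$, then \eqref{grad} and $u^*=S(G_{u^*})$ show that $u^*$ vanishes on $[t_1,T-t_1]$, with $t_1$ independent of $T$.
\end{remark}

Without mixing, the same argument gives a quadratic threshold.

\begin{theorem}\label{t:quadratic}
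Assume (A.1) and (A.2). There are $\eps_0,C>0$ such that, if $U\subset\{|u|\le\eps_0\}$ and $\gamma\ge C(1+T)^2$, then conclusion (i) of Theorem \ref{t:main} holds for all $\delta,\nu\ge0$.
\end{theorem}

\begin{proof}
Take $m=1$. Let $\mathcal K$ be the set of $U$-valued controls $w$ with $\int_0^T|w|\,dt\le4$. For $w\in\mathcal K$, estimate \eqref{orderp} with $c=0$ gives $\|Q_w(t)\|_{(2)}\le C(1+T)$. By \eqref{basic} and \eqref{orderp},
\[
|G_w(t)|+|K_{ij}(s,t)|\le C(1+T)
\]
for every control $u$. Since $S(0)=0$, Lemma \ref{l:compare} gives $\int_0^T|S(G_w)|\,dt\le C(1+T)^2/\gamma$. So there is a fixed point $u^*\in\mathcal K$ once $\gamma/(1+T)^2$ is large. For $w=u^*$, the right-hand side of \eqref{exact} is at most $C(1+T)^2\|v\|_{L^2}^2$ in absolute value. We conclude with \eqref{strong} as before.
\end{proof}

\subsection{The case of a single trajectory}

For $\rho_0=\delta_{x_0}$, the functional \eqref{J} is the usual cost of the trajectory starting at $x_0$. Minimisers exist by the direct method. Very small controls can now select a favourable periodic orbit, as in the control of chaos \cite{OGY}. Combined with Wa\.zewski's retract argument, this destroys uniqueness.

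\begin{theorem}\label{t:dirac}
Assume (A.1), and let $\theta,\varphi$ be smooth. Suppose that $\theta$ has averages $\theta_-<\theta_+$ on two periodic orbits $\Gamma_-,\Gamma_+\subset\cA$. For every sufficiently small box $U$ with $0$ in its interior, there is $C>0$ with the following property. If $\gamma>0$, $\delta,\nu\ge0$ and
\[
T\ge C\log(2+\gamma+\delta+\nu),
\]
then for some $x_0\in\cA$ the problem with $\rho_0=\delta_{x_0}$ has at least two optimal controls.
\end{theorem}

\begin{proof}
\emph{An upper bound for the minimum.} The stable manifold of $\Gamma_-$ is dense in $\cA$. By compactness and the local product structure, the local strong unstable manifold of any point of $\cA$ contains a point whose orbit converges exponentially to an orbit on $\Gamma_-$, with uniform constants.

Let $x_0\in\cA$ and $\eta=\eta_0/(2+\gamma+\delta+\nu)$, with $\eta_0$ small. We apply the preceding fact at $\psi^{t_\eta}(x_0)$, where $t_\eta=C\log(1/\eta)$, and flow backwards. This gives a point $y\in\cA$ with $|y-x_0|\le\eta$ and
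\[
\int_0^T\theta(\psi^t(y))\,dt\le\theta_-T+Ct_\eta .
\]
Let $\chi$ be smooth, with $\chi(0)=0$ and $\chi=1$ on $[1,\infty)$. The curve $x(t)=(1-\chi(t))\psi^t(x_0)+\chi(t)\psi^t(y)$ is the trajectory of the control $u_1=\dot x-a_0(x)$, $u_2=0$. This control vanishes for $t\ge1$, and its $C^1$ norm is $O(\eta)$. It is therefore admissible and has bounded cost. Thus, for every $x_0\in\cA$,
\begin{equation}\label{cheap}
\min J\le\theta_-T+C\log(2+\gamma+\delta+\nu).
\end{equation}

\emph{A tube around $\Gamma_+$.} Use Floquet coordinates $(s,\xi,\xi')\in\R\times\R^k\times\R^{d-k-1}$ along $\Gamma_+$, with the phase $s$ lifted to $\R$. In the tube $\{|\xi|\le r_0,\ |\xi'|\le r_0\}$, the controlled system reads
\[
\dot s=1+O(r_0^2+|u|),\qquad \dot\xi=A^u\xi+O(r_0^2+|u|),\qquad \dot\xi'=A^s\xi'+O(r_0^2+|u|).
\]
We choose the coordinates so that $A^u$ and $-A^s$ have positive definite symmetric parts. Take $r_0$ small, and then $U$ small. Then $|\xi|$ increases at a positive rate on the face $|\xi|=r_0$, and $|\xi'|$ decreases on the face $|\xi'|=r_0$. Moreover, a trajectory that stays in the tube on $[0,T]$ costs at least $\frac12(\theta_-+\theta_+)T-C$.

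Let $D\subset\cA$ be the local strong unstable manifold of a point of $\Gamma_+$, taken as a graph over $\{|\xi|\le r_0\}$. Let $T$ be as in the statement. By \eqref{cheap}, every optimal trajectory starting in $D$ leaves the tube. It therefore reaches the face $|\xi|=r_0$ before time $T$.

\emph{Conclusion.} Suppose that the optimal control is unique for every $x_0\in D$. The $U$-valued controls form a weakly compact set, the dynamics is affine in $u$, and $\mathcal C$ is weakly lower semicontinuous. Hence the optimal trajectory depends continuously on $x_0$, uniformly on $[0,T]$. The face $|\xi|=r_0$ is crossed transversally, so the first time at which it is reached is also continuous in $x_0$. The value of $\xi$ at that time defines a retraction of the ball $\{|\xi|\le r_0\}$ onto its boundary. This is impossible.
\end{proof}

\appendix
\section{Appendix: proofs of two auxiliary results}

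\begin{proof}[Proof of Proposition \ref{p:generic}]
Let $\mu$ be the SRB measure of a field in $\mathcal H$. For a function $H$ on $\cA$, put $\|H\|_{l,\alpha}=\sum_{j\le l}\|X_0^jH\|_{C^\alpha(\cA)}$. The attractor is \emph{rapidly mixing} if, for all $N$ and $\alpha\in(0,1)$, there are $l$ and $C$ such that
\begin{equation}\label{rapid}
|\mu(H\,P_0^tf)-\mu(H)\mu(f)|\le C(1+t)^{-N}\|H\|_{l,\alpha}\|f\|_{l,\alpha}\qquad(t\ge0).
\end{equation}
Building on \cite{Do98}, Field, Melbourne and T\"or\"ok \cite{FMT} proved that non-trivial hyperbolic basic sets are rapidly mixing for a $C^2$-open and $C^\infty$-dense set of flows. They state this for Axiom A flows on closed manifolds. Their perturbation and their mixing criterion involve only a neighbourhood of the basic set in question, and we use the result in this local form. Thus \eqref{rapid} holds on an open and dense set $\mathcal R\subset\mathcal H$.

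Fix a field in $\mathcal R$. We first show that \eqref{mix} holds for $c=0$.

\emph{H\"older continuity of $H$ suffices.} Let $\chi_0(s)$ be $s_+^{l+1}/(l+1)!$ multiplied by a smooth cut-off equal to one near $0$. Then $\chi_0\in C_c^l$, and $\chi_0^{(l+2)}+\chi_1$ is the Dirac mass at $0$ for some $\chi_1\in C_c^\infty$. Hence, on $\cA$,
\[
f=\sum_{i=0,1}\int\chi_i(s)\,f_i\circ\psi^s\,ds,\qquad f_0=(-X_0)^{l+2}f,\quad f_1=f .
\]
By invariance of $\mu$, we get $\mu(HP_0^tf)=\sum_i\mu(H_iP_0^tf_i)$, where $H_i=\int\chi_i(s)H\circ\psi^{-s}ds$. These functions satisfy $\|H_i\|_{l,\alpha}\le C\|H\|_{C^\alpha}$. So \eqref{rapid} holds with $\|H\|_{C^\alpha}\|f\|_{C^{2l+3}}$ on the right.

\emph{From $\mu$ to Lebesgue measure.} Let $h\in C_c^\infty(\Omega)$. After flowing for a fixed time and using a fixed partition of unity, we may assume that $h$ is supported in a small neighbourhood of a point $z\in\cA$. Near $z$, let $\pi$ be the projection along local strong stable manifolds onto the local weak unstable manifold $V$ of $z$.

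We use two classical facts. Strong stable holonomies are H\"older continuous and have positive H\"older Jacobians. The measure $\mu$ has full support in $\cA$, and it has positive H\"older conditional densities on weak unstable manifolds.

It follows that $\pi_*(h\,dx)$ has a H\"older density $h_1$ on $V$, of norm at most $C\|h\|_{C^1}$. Let $\chi\ge0$ be a fixed smooth cut-off equal to one on a larger neighbourhood of $z$. Then $\pi_*(\chi\mu)$ has a H\"older density $h_2$, which is bounded below on the support of $h_1$. The function $H=\chi\cdot(h_1/h_2)\circ\pi$ is H\"older, and $\pi_*(H\mu)=\pi_*(h\,dx)$. In particular $\mu(H)=\int h\,dx$. Since $|\psi^t(x)-\psi^t(\pi x)|\le Ce^{-\lambda t}$ for some $\lambda>0$,
\[
|\la h,P_0^tf\ra-\mu(HP_0^tf)|\le Ce^{-\lambda t}\|f\|_{C^1}\|h\|_{C^1}.
\]
This proves \eqref{mix} for $c=0$, with constants that depend on the field.

\emph{Uniformity.} Let $\mathcal F_n$ be the set of fields in $\mathcal H$ for which \eqref{mix} holds for $c=0$ with $C=r=n$ and some probability measure. This set is closed in $\mathcal H$, because the flow at a fixed time depends continuously on the field and the probability measures on $\overline\Omega$ form a weakly compact set. We have shown that $\mathcal R\subset\bigcup_n\mathcal F_n$. By Baire's theorem, the union of the interiors of the $\mathcal F_n$ is dense in $\mathcal H$. If $a_0$ lies in the interior of $\mathcal F_n$, then $a(\cdot\,;c)\in\mathcal F_n$ for all small $c$. This is (A.3).
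\end{proof}

\begin{proof}[Proof of Lemma \ref{l:compare}]
The problem defining $S$ decouples into scalar problems, so we consider one component. Let $u=S(g)$ and $\bar u=S(\bar g)$, and put $\mathcal E(y,e)=\int_0^T(\gamma ye+\nu\dot y\dot e)\,dt$. Let $z\ge0$ solve $\gamma z-\nu\ddot z=f$, with Neumann boundary conditions if $\nu>0$. Put $e=(u-\bar u-z)_+$.

Where $e>0$, both $u-e$ and $\bar u+e$ lie between $\bar u$ and $u$. So they are admissible, and $|u-e|+|\bar u+e|\le|u|+|\bar u|$. We use them as competitors in the variational inequalities for $u$ and $\bar u$, respectively. Adding the two inequalities gives
\[
\mathcal E(u-\bar u,e)\le\int_0^T(\bar g-g)\,e\,dt\le\int_0^Tfe\,dt=\mathcal E(z,e).
\]
Hence $\mathcal E(e,e)\le0$, and $u-\bar u\le z$. In the same way, $\bar u-u\le z$.

If $\nu=0$ or $f$ is constant, then $z=f/\gamma$ and we are done. Otherwise put $\ell_1=\sqrt{\nu/\gamma}$ and $\ell_2=\min\{T,\ell_1\}$. For $s\le t$, the Neumann Green function is
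\[
\frac{\cosh(s/\ell_1)\cosh((T-t)/\ell_1)}{\gamma\,\ell_1\sinh(T/\ell_1)}\le\frac C{\gamma\,\ell_2}\,e^{-|t-s|/\ell_2},
\]
and it is symmetric in $s$ and $t$. If $\ell_2\ge1$, then $\ell=\ell_2$, this kernel is at most $C\sigma(t-s)/\gamma$, and we use \eqref{conv}. If $\ell_2<1$, we use $\sigma_T(s)\le(1+|t-s|)^\omega\sigma_T(t)$. In both cases $z\le CK\sigma_T/\gamma$.
\end{proof}

\end{document}
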